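# The Exact Error Exponent of a Power and Logarithmic Moment Filter for Stable First-Order Systems Driven by Cauchy or Rational Student Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a recursive filter based on power and logarithmic moments approaches the Bayesian filter for a class of heavy-tailed systems. The system is scalar, has coefficient $0<|f|<1$, and starts at rest. The system noise is Student with an odd number of degrees of freedom, and the observation noise has any positive rational density with no heavier tails. The moments are damped so that they exist, and they are evaluated exactly. We prove that the filter of order $n$ has $L^1$ error $|f|^{(1+o(1))\kappa_n}$ in probability, uniformly over times $t\ge3n$, with the upper bound valid at all times. The exponent $\kappa_n$ is an explicit multiple of $n^2$ for Cauchy system noise and of $n^{3/2}$ otherwise. No rational function of the same order has a better exponent, even if it is chosen with knowledge of the exact prior. The surrogates of the corresponding power moment filter achieve only an exponent $o(\kappa_n)$. The main tool compares the recursive error with the best well-conditioned rational approximation of the exact prior. It needs only power-law bounds on the noise densities.

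## 1. Introduction

In this paper we ask how large the order of a rational Bayesian filter must be for a prescribed accuracy. For a first-order linear system with rational noise densities, Hanzon and Ober [3] showed that the exact filter is rational at every time. Idan and Speyer [4] worked out the Cauchy case. The order grows with every observation, so it has to be reduced, for instance by balanced truncation [5]. Another remedy is to restart the filter $k$ steps in the past. Stability estimates such as those of [6,7] then give an error that is geometric in $k$. In terms of the order $n$, this is $e^{-cn}$ for Cauchy system noise and $e^{-c\sqrt n}$ for other rational Student noises.

Wu and Lindquist keep the order fixed by matching moments. In [2] the prior is replaced by a surrogate $\theta/Q$ determined by power moments, where $\theta$ is a reference density. In [1] logarithmic moments are added, following covariance and cepstral matching [10,11], and the surrogate becomes $\theta P/Q$. Their simulations favour the second filter, and they argue that its errors do not accumulate. No rate is given. Other moment filters are studied in [8,9]. We know of no earlier result giving the optimal dependence of the error on the order of a rational filter.

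We obtain this dependence for stable systems driven by Student noise with an odd number of degrees of freedom, observed in positive rational noise with no heavier tails. A heavy-tailed version of the filter in [1] attains it. When both noises are Cauchy, the error is
$$|f|^{(1+o(1))n^2},$$
whatever the two noise scales are. The filter is not told where the poles of the prior lie, and it is never restarted.

The paper is organized as follows. Section 2 defines the filter and states the results. Section 3 bounds the error of one surrogate. Section 4 describes the poles of the exact prior, and Section 5 derives the exponent from them. Section 6 gives examples. The longer estimates are in the appendices.

## 2. Heavy-tailed Bayesian filtering and the damped moments

Consider the system
$$x_{t+1}=fx_t+\eta_t,\qquad y_t=x_t+\epsilon_t,\qquad t=0,1,\dots,$$
with $0<q:=|f|<1$. The noises are independent i.i.d. sequences, indexed by $\mathbb Z$, with densities $\rho_\eta$ and $\rho_\epsilon$. The system starts at rest, so $x_0=\eta_{-1}$. Let $\rho_t$ be the prior, that is, the density of $x_t$ given $y_0,\dots,y_{t-1}$. Put $g_t(x)=\rho_\epsilon(y_t-x)$.

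**Measurement update:** the posterior is $g_t\rho_t/Z_t$, where $Z_t=\int g_t\rho_t$.

**Time update:** $\rho_{t+1}(x')=Z_t^{-1}\int\rho_\eta(x'-fx)\,g_t(x)\rho_t(x)\,dx$.

Fix an integer $r\ge1$.ut $\chi(x)=(1+x^2)^{-1}$, and let the reference density $\theta$ be proportional to $\chi^r$. The letters $c,C$ denote positive constants that may depend on the model but not on $n$ or $t$. We always assume that, for some $b$,
$$c\theta\le\rho_\eta\le C\theta,\qquad c\chi^b\le\rho_\epsilon\le C\theta.\tag{H}$$

High-order power moments do not exist under (H). We therefore damp the moments of [1]:
$$\sigma_k=\int x^k\chi^n\rho\,dx,\qquad \xi_k=\int x^k\chi^n\theta\log\rho\,dx,\qquad k=0,\dots,2n .$$
Let $\mathcal T_n$ be the real span of the functions $x^k\chi^n$, $0\le k\le 2n$. Under $x=\tan(\phi/2)$, it is the space of trigonometric polynomials of degree at most $n$.

**Definition 2.1.** An order-$n$ surrogate of $\rho$ is $\hat\rho=\theta\hat P/\hat Q$, where $(\hat P,\hat Q)$ minimizes
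$$\mathbb J(P,Q)=\int Q\rho-\int P\theta\log\rho+\int P\theta\log\frac{P\theta}{Q}-\int P\theta$$
over nonnegative $P,Q\in\mathcal T_n$ with $\int P\theta=1$.

This is the convex functional of [1], normalized as in [11,12]. It depends on $\rho$ only through $(\sigma,\xi)$. Minimizers on the boundary are allowed, and any minimizer may be used.

**Algorithm 1.** Set $\tilde\rho_0=\rho_\eta$. At time $t$:

1. Compute the moments of $\tilde\rho_t$ and an order-$n$ surrogate $\hat\rho_t$.
2. Apply the measurement and time updates to $\hat\rho_t$, and call the result $\tilde\rho_{t+1}$.

To state the first result, let $A_t\ge1$ be a fixed measurable function of the noise sequences shifted by $t$, with $\mathbb E\log A_0<\infty$. Define
$$d_t(k)=\min\Big\{\sup_{\mathbb R}\big|\rho_t/\theta-P/Q\big| :\ P,Q\in\mathcal T_k,\ 1\le Q\le A_t\Big\}.$$

**Theorem 2.2.** *Assume (H). There are an integer $m$, a constant $c>0$ and a stationary, almost surely finite sequence $\Gamma_t$, all independent of $n$, such that almost surely*
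$$\|\hat\rho_t-\rho_t\|_{L^1}\le\Gamma_t\sum_{j=0}^te^{-cj}\,d_{t-j}(n-m)\qquad\text{for all }n\ge m,\ t\ge0 .$$

The proof is in Appendix A. Thus working recursively costs only a fixed number $m$ of degrees.

For the exact exponent we make the following assumption, which implies (H).

**(S)** The system noise has density $\rho_\eta(x)\propto(x^2+\beta^2)^{-r}$, which is Student with $2r-1$ degrees of freedom. The unit of length is chosen so that $\beta=1-q$. The density $\rho_\epsilon$ is rational, positive on $\mathbb R$, and $O(|x|^{-2r})$. In the upper half-plane it has $s$ poles counted with multiplicity, of which $s_0$ are distinct.

Set
$$\kappa_n=\frac{n^2}{s}\quad(r=1),\qquad\qquad \kappa_n=\frac43\sqrt{\frac{2}{(r-1)s_0}}\;n^{3/2}\quad(r\ge2).$$

**Theorem 2.3.** *Assume (S) and fix $\nu\in(0,1)$. As $n\to\infty$, each of the following statements holds with probability tending to one, uniformly in $t$ in the stated range.*

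*(a) For $t\ge0$, Algorithm 1 satisfies $\|\hat\rho_t-\rho_t\|_{L^1}\le q^{(1-\nu)\kappa_n}$.*

*(b) For $t\ge3n$, every integrable rational function $h$ with at most $n+r$ poles in the upper half-plane, counted with multiplicity, satisfies $\|h-\rho_t\|_{L^1}\ge q^{(1+\nu)\kappa_n}$.*

*(c) For $t\ge3n$, every nonzero $Q\in\mathcal T_n$ satisfies $\|\theta/Q-\rho_t\|_{L^1}\ge q^{\nu\kappa_n}$.*

Part (b) applies to $\hat\rho_t$, so the exponent in (a) is exact.

*Remark.* The surrogate may have mass less than one. Normalizing it at most doubles the error. Part (c) concerns the parametrization of [2], not every conceivable use of power moments.

## 3. An error bound for the density surrogate

Write $\langle v\rangle=\int v\theta\,dx$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the measure $\theta\,dx$. Existence of a minimizer is known in the spectral setting [12, Theorem 2.4]. We include the short argument.

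**Lemma 3.1.** *Let $\rho=u\theta$ be a probability density, with $u$ bounded above and away from zero. Then a surrogate $\hat\rho=\hat u\theta$ exists, and for all nonnegative $P,Q\in\mathcal T_n$,*
$$\langle Q\hat u\rangle\le\langle Qu\rangle,\qquad\langle P\log\hat u\rangle\ge\langle P\log u\rangle.\tag{1}$$
*If in addition $1\le Q\le A$, then*
$$\|\hat u-u\|_1\le4\,(A/\inf u)^{1/2}\,\|u-P/Q\|_2.\tag{2}$$

*Proof.* We have $\mathbb J(P,Q)=\langle j(P,Qu)\rangle$, where $j(a,b)=a\log(a/b)-a+b$. This function is convex, homogeneous and lower semicontinuous, and
$$(\sqrt a-\sqrt b)^2\le j(a,b)\le(a-b)^2/b.$$
The normalized $P$ form a compact set, and the left inequality bounds $Q$ on sublevel sets. Fatou's lemma gives a minimizer, and $\hat Q\ne0$.

By homogeneity and $\mathbb J\ge0$, we have $\mathbb J(\hat P+\lambda P,\hat Q+\lambda Q)\ge\mathbb J(\hat P,\hat Q)$ for $\lambda>0$. The difference quotients of the integrand are integrable. As $\lambda\downarrow0$, they decrease almost everywhere to $P\log(\hat u/u)+Q(u-\hat u)$. Monotone convergence, with $P=0$ or $Q=0$, gives (1).

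By (1), $\langle j(P,Q\hat u)\rangle\le\langle j(P,Qu)\rangle$. Hence $\sqrt{Q\hat u}$ and $\sqrt{Qu}$ are both within $\mathbb J(P,Q)^{1/2}$ of $\sqrt P$ in $\|\cdot\|_2$. Since $Q\ge1$ and $\langle\hat u\rangle\le1$, the Cauchy–Schwarz inequality gives $\|\hat u-u\|_1\le4\,\mathbb J(P,Q)^{1/2}$. The upper bound on $j$ now yields (2). ∎

## 4. The poles of the exact prior

We now assume (S), fix $t$, and take $n$ large. If $f<0$, we replace $x_\tau$ and $y_\tau$ by $(-1)^{t-\tau}x_\tau$ and $(-1)^{t-\tau}y_\tau$. This leaves $\rho_t$ unchanged and reflects $\rho_\epsilon$ at every other step, which affects nothing in Sections 4 and 5. So let $f=q$.

For a rational $h$, let $[h]_+$ be the sum of its principal parts in the upper half-plane, and let $h^*(z)=\overline{h(\bar z)}$. The map $Tz=qz+i\beta$ contracts toward its fixed point $i$. Evaluating the convolution by its residue at $i\beta$ gives the recursion underlying [3,4]:
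$$\rho_\tau=[\rho_\tau]_++[\rho_\tau]_+^*,\qquad[\rho_{\tau+1}]_+=\frac1{qZ_\tau}\,\mathcal D\big([g_\tau\rho_\tau]_+\circ T^{-1}\big).\tag{3}$$
Here $\mathcal D$ is a fixed constant-coefficient differential operator of order exactly $r-1$.

If $a$ is an upper pole of $g_{\tau-j}$ of order $\mu$, we call $z=T^ja$ a *pole of $\rho_\tau$ of age $j$*. We assign it the order $\mu_z=\mu+j(r-1)$, which bounds its actual order. The pole inherited from $\rho_0$ has age $\tau+1$ and order $r+\tau(r-1)$. These points are almost surely distinct. Put
$$N_j=s+j(r-1)s_0,\qquad D_k=\sum_{j=1}^kN_j,\qquad S_k=\sum_{j=1}^kjN_j .$$
The orders of the poles of age $j\le\tau$ sum to $N_j$, and the inherited pole has order at most $N_{\tau+1}$.

The stationary sequence
$$\bar y_\tau=|\epsilon_\tau|+\sum_{k\ge0}q^k|\eta_{\tau-1-k}|$$
dominates $|y_\tau|$ and satisfies $\mathbb E\,\bar y_0^{1/2}<\infty$. A pole $z$ of age $j$ satisfies
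$$\operatorname{Im}z\ge\beta,\qquad|z-i|\le Cq^j(1+\bar y_{\tau-j}).\tag{4}$$

Let $K$ be the least integer with $D_K>n+r$, and let $M=\lceil K^{2/3}\rceil$. Then $K\sim n/s$ for $r=1$, and $K^2\sim2n/((r-1)s_0)$ for $r\ge2$. In both cases
$$2S_K\sim\kappa_n,\qquad D_{2K}=O(n).$$
We write $X\lesssim Y$ for $X\le n^{Cn}Y$.

Let $\ell_\tau(\varphi)$ be the sum of the residues of $\rho_\tau\varphi$ at the upper poles of $\rho_\tau$. Let $\ell_\tau^{>k}$ be the part coming from ages greater than $k$. Let $B_{k,\tau}$ be the monic polynomial whose zeros are the poles of age at most $k$, with their orders. We omit the index $\tau$ when $\tau=t$.

With $B=B_{K,\tau}$, the function $B(x)[\rho_\tau]_+(x)-\ell_\tau\big(B/(x-\cdot)\big)$ is a polynomial. Therefore
$$BB^*\rho_\tau=G_\tau+\mathcal R_\tau+\mathcal R_\tau^*,\qquad\mathcal R_\tau(x)=B^*(x)\,\ell_\tau\big(B/(x-\cdot)\big),\tag{5}$$
where $G_\tau$ is a polynomial of degree $O(n)$ determined by $y_0,\dots,y_{\tau-1}$.

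Let $\mathcal G_t$ be the event on which the following hold.

- For all $\tau\le t$, we have $\bar y_\tau\le(n+t-\tau)^{12}$.
- For $\max(0,t-4K)\le\tau<t$, the zeros and poles of $g_\tau$ are at distance at least $n^{-10}$ from the poles of $\rho_\tau$ of age at most $2K$.
- For the same $\tau$, the poles of $g_\tau$ are at distance at least $n^{-10}$ from $\pm i$ and, if $G_\tau\ne0$, from the zeros of $G_\tau$.

The last two conditions exclude $y_\tau$ from $O(n)$ intervals of length $2n^{-10}$ that are determined by the past. The conditional density of $y_\tau$ is bounded. Using Markov's inequality for the first condition, we get
$$\mathbb P(\mathcal G_t)\ge1-Cn^{-5}.\tag{6}$$
The rest of this section takes place on $\mathcal G_t$.

**Lemma 4.1.** *There is $R=n^C$ such that the following holds with $\mathbb D_k=\{|z-i|\le Rq^k,\ \operatorname{Im}z\ge0\}$. Let $t-2K\le\tau\le t$ and $k\le\min(\tau,2K)$. Then all poles of $\rho_\tau$ of age greater than $k$ lie in $\mathbb D_k$. If $\varphi$ is analytic on $\mathbb D_k$ and vanishes to full order at each pole of age at most $k$ that lies in $\mathbb D_k$, then*
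$$|\ell_\tau^{>k}(\varphi)|\lesssim\sup_{\mathbb D_k}|\varphi|.$$

The proof is in Appendix B. By (4), $|B_{k,\tau}|\lesssim q^{S_k}$ on $\mathbb D_k$. Hence, for $t-K\le\tau\le t$,
$$|BB^*\rho_\tau-G_\tau|\lesssim q^{S_K}\tag{7}$$
at all points $|x|\le n^C$ at distance at least $q^K$ from $\mathbb D_K$ and its mirror image. When $\tau<K$, the left side is zero.

**Lemma 4.2.** *Let $z$ be a pole of $\rho_t$ of age $k\le\min(K,t)$, and let $\Delta_z$ be the closed disc of radius $q^kn^{-15}$ about $z$. The principal part of $\rho_t$ at $z$ is $H_z(x)/(x-z)^{\mu_z}$, where $H_z$ is a polynomial with $1\lesssim|H_z|\lesssim1$ on $\Delta_z$.*

The proof is in Appendix C. Let $x\in\Delta_z$, and let $z'\ne z$ be a pole of age $j\le2K$. The conditions in $\mathcal G_t$, applied when the younger pole was created, give the first of the bounds
$$|x-z'|\ge q^{\min(j,k)}n^{-11},\qquad|x-i|\ge q^kn^{-11}.\tag{8}$$
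The second comes from the time at which $z$ was created.

Now let $K/2\le l\le K$ and $t\ge l+M$. For a polynomial $E$ and a pole $z$ of age at most $l$, take the supremum on $\Delta_z$ of the modulus of the Taylor polynomial of $E$ at $z$ of degree less than $\mu_z$. Let $J(E)$ be the largest of these numbers.

If $\deg E<D_l$, partial fractions give, for $x$ outside the discs,
$$E(x)=B_l(x)\sum_z\frac1{2\pi i}\oint_{\partial\Delta_z}\frac{E(\zeta)\,d\zeta}{B_l(\zeta)(x-\zeta)}.\tag{9}$$
In each integral, $E$ may be replaced by its Taylor polynomial. By (8), $|B_l|\gtrsim q^{S_l}$ on the circles. Consequently
$$|E|\lesssim q^{-S_l}J(E)\,|B_l|\ \text{ on }\mathbb R,\qquad|E|\lesssim J(E)\ \text{ on }\mathbb D_{l+M}.\tag{10}$$

We separate the young poles from the old ones by cancelling the $M$ ages between them. Put $W=B_{l+M}/B_l$ and $\omega=q^{l\deg W}$. By (8) and (4),
$$|W|\gtrsim\omega\ \text{ on each }\Delta_z,\qquad|W|\lesssim\omega q^\gamma\ \text{ on }\mathbb D_{l+M},\tag{11}$$
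where $\gamma=\sum_{j=l+1}^{l+M}(j-l)N_j\ge cn^{7/6}$. The factor $q^\gamma$ thus outweighs any factor $n^{Cn}$.

**Lemma 4.3.** *Let $V=1/\theta$, or $V=(x+i)^{-d}$ with $d=O(n)$. For every polynomial $E$ of degree less than $D_l$, there is a polynomial $\psi$ of degree less than $D_l$ with*
$$J(\psi)\lesssim1,\qquad|\ell(VWE\psi)|\gtrsim\omega J(E).$$

*Proof.* Choose a pole $z$ and an index $j<\mu_z$ such that the $j$th Taylor coefficient $E_j$ of $E$ at $z$ satisfies $|E_j|\ge J(E)/\mu_z$. By Hermite interpolation, choose $\psi$ vanishing to full order at the other poles of age at most $l$, with
$$\psi\equiv\frac{\omega\,(x-z)^{\mu_z-1-j}}{VWH_z}\pmod{(x-z)^{\mu_z}}.$$
We have $|V|\gtrsim1$ on $\Delta_z$. Lemma 4.2, (11) and Cauchy's estimates therefore give $J(\psi)\lesssim1$.

The poles of age at most $l+M$ contribute exactly $\omega E_j$ to $\ell(VWE\psi)$. By (8), those of age at most $l$ lie outside $\mathbb D_{l+M}$, so Lemma 4.1 applies with $k=l+M$. By (10) and (11), the older poles contribute $\lesssim\omega q^\gamma J(E)$, which is negligible. ∎

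## 5. The error exponent

The upper bound uses a Padé denominator [15]. The lower bound uses the duality familiar from Hankel-norm approximation [16]. Both rest on Lemma 4.3.

**Proof of Theorem 2.3(b).** Work on $\mathcal G_t$ with $l=K$. Let $E$ be the monic polynomial whose zeros are the upper poles of $h$. Then $\deg E<D_K$. Take $V=(x+i)^{-\deg W-2D_K}$, choose $\psi$ by Lemma 4.3, and put $\varphi=VWE\psi$.

The function $h\varphi$ is analytic in the upper half-plane and is $O(|x|^{-2})$, so $\int h\varphi=0$. Hence
$$\Big|\int(\rho_t-h)\varphi\Big|=2\pi|\ell(\varphi)|\gtrsim\omega J(E).$$
By (10), $\sup_{\mathbb R}|\varphi|\lesssim q^{-2S_K}J(E)$. Thus $\|h-\rho_t\|_{L^1}\gtrsim\omega q^{2S_K}$. Both $K\deg W$ and $n\log n$ are $o(\kappa_n)$, which proves (b). ∎

**Proof of Theorem 2.3(a).** Define
$$A_t=9\prod_{j\ge1}\big(1+Cq^j(1+\bar y_{t-j})\big)^{4N_j}.$$
Since $\log(1+v)\le\sqrt v$, we have $\mathbb E\log A_0<\infty$. Let $m$ be given by Theorem 2.2, and take $l=K-2M$. For large $n$ we have $D_{l+M}\le n-m$. We claim that
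$$d_t(n-m)\lesssim q^{2S_l}\quad\text{on }\mathcal G_t.\tag{12}$$

For real $x$ and a pole $z$, the ratio $|x-z|/|x-i|$ and its reciprocal are at most $1+|z-i|/\beta$. By (4), the supremum of $|B_k|^2\chi^{\deg B_k}$ is therefore at most $A_t/9$ times its infimum, for every $k$. If $t<l+M$, then $B_{l+M}$ contains all the poles, and $d_t(n-m)=0$.

Let $t\ge l+M$ and $V=1/\theta$. By Lemma 4.3, the form $(E,\psi)\mapsto\ell(VWE\psi)$ is nondegenerate on polynomials of degree less than $D_l$. Hence there is such an $E$ for which $Q_0=W(B_l+E)$ satisfies
$$\ell(VQ_0\psi)=0\qquad\text{whenever }\deg\psi<D_l.\tag{13}$$
Choose $\psi$ for this $E$ by Lemma 4.3. Then Lemma 4.1 gives
$$\omega J(E)\lesssim|\ell(VWE\psi)|=|\ell(VWB_l\psi)|\lesssim\omega q^{\gamma+S_l}.$$
By (10), $|E|\le|B_l|/2$ on $\mathbb R$ and $|Q_0|\lesssim q^{S_l}$ on $\mathbb D_{l+M}$. In particular, a constant multiple $Q$ of $|Q_0|^2\chi^{D_{l+M}}$ satisfies $1\le Q\le A_t$.

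Put $u=\rho_t/\theta$. This rational function is bounded on $\mathbb R$ by Lemma A.1, so $u=u(\infty)+2\operatorname{Re}[u]_+$ there. Also $[u]_+(x)=\ell\big(V/(x-\cdot)\big)$. Therefore
$$Q_0(x)[u]_+(x)=P_0(x)+\ell\Big(\frac{VQ_0}{x-\cdot}\Big)=P_0(x)+\frac1{B_l(x)}\,\ell\Big(\frac{VQ_0B_l}{x-\cdot}\Big),$$
where $P_0$ is a polynomial of lower degree than $Q_0$. The second equality is (13) with $\psi(z)=(B_l(x)-B_l(z))/(x-z)$.

For real $x$, the last functional is $\lesssim q^{2S_l}$ by Lemma 4.1, while $|B_l(x)|\gtrsim1$ and $|Q_0(x)|\gtrsim1$. The function $u(\infty)+2\operatorname{Re}(P_0/Q_0)$ has the form $P/Q$ with $P\in\mathcal T_{n-m}$. This proves (12).

By (6), the events $\mathcal G_{t-j}$ with $0\le j\le\min(t,n^3)$ hold together with probability at least $1-Cn^{-2}$. For $j>n^3$, Lemma A.1 gives $d_{t-j}\le(n+j)^C$ on $\mathcal G_t$. Theorem 2.2 then yields
$$\|\hat\rho_t-\rho_t\|_{L^1}\lesssim\Gamma_t\,q^{2S_l}.$$
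The law of $\Gamma_t$ depends on neither $t$ nor $n$, and $2S_l\sim\kappa_n$. ∎

The last part uses two facts about polynomials. By the Remez inequality, a polynomial of degree $d$ bounded by $1$ on a subset of $[-1,1]$ of measure $1$ is bounded by $(C(1+|x|))^d$ at every complex $x$. Also, for a polynomial $G$ with zeros $\zeta$,
$$|G(x)|\ge|G(0)|\prod_\zeta\frac{|x-\zeta|}{|x-\zeta|+|x|}.\tag{14}$$

**Proof of Theorem 2.3(c).** Let $k=\lceil K^{3/4}\rceil$. Then $kn=o(\kappa_n)$, and
$$kD_k-S_k=\sum_{j\le k}(k-j)N_j\ge cn^{9/8}.\tag{15}$$
Work on $\mathcal G_t$. Suppose that $\|\theta/Q-\rho_t\|_{L^1}\le\delta:=e^{-C_1kn}$. We derive a contradiction when the constant $C_1$ is large. Call a quantity *small* if it is at most $\delta e^{Ckn}$, with $C$ independent of $C_1$.

Write $\theta/Q=(1+x^2)^{n-r}/F$, where $F$ is a real polynomial of degree at most $2n$. By Lemma A.1, $\rho_t\ge n^{-C}$ on $[-1,1]$. On a subset of $[-1,1]$ of measure $1$ we have $|\theta/Q-\rho_t|\le\delta$. On this subset, by (7),
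$$|F|\lesssim1,\qquad\big|FG_t-(1+x^2)^{n-r}B_KB_K^*\big|\lesssim\delta .$$
By the Remez inequality, these bounds and $|G_t|\lesssim1$ hold for all $|x|\le n^C$.

Consider the origin and the circles $\partial\Delta_z$ around the poles of age at most $k$. There $|B_KB_K^*|\ge e^{-Ckn}$ by (8). Hence, by (7), $|\rho_t|\le e^{Ckn}$ and $F\rho_t-(1+x^2)^{n-r}$ is small at these points.

The principal part of $F\rho_t$ at each such $z$ therefore has small coefficients. By Lemma 4.2, the Taylor polynomial of $F$ at $z$ of degree less than $\mu_z$ is small on $\Delta_z$. Divide to obtain $F=B_kB_k^*F_1+F_2$. Formula (9), used for $B_kB_k^*$ with the discs and their mirror images, shows that the remainder $F_2$ is small for $|x|\le n^C$. In particular $|F_1(0)|\gtrsim1$.

Fix $z$ of age $k$. The function $U=B_kB_k^*\rho_t$ is analytic on $\Delta_z$. By the maximum principle, $UF_1-(1+x^2)^{n-r}$ is small on $\Delta_z$. On this disc, $|1+x^2|^{n-r}\ge e^{-Ckn}$. For large $C_1$, it follows that $F_1$ has no zero in $\Delta_z$ and that
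$$|U(z)F_1(z)|\lesssim q^{kn}.$$

The real polynomial $F_1$ has at most $n-D_k$ zeros in the open upper half-plane. Thus (14) gives $|F_1(z)|\gtrsim q^{k(n-D_k)}$. Lemma 4.2 and (8) give $|U(z)|\gtrsim q^{S_k}$. Together these bounds imply $kD_k-S_k=O(n\log n)$, which contradicts (15). ∎

## 6. Examples

The table evaluates Theorem 2.3 in three cases. The entries are asymptotic, with a factor $1+o(1)$ in the exponent, and are not simulation results.

| System noise | Observation noise | Error of Algorithm 1 and of the best rational function of its order |
|---|---|---|
| Cauchy | Cauchy | $q^{n^2}$ |
| Cauchy | Mixture of two distinct Cauchy densities | $q^{n^2/2}$ |
| Student, 3 degrees of freedom | Student, 3 degrees of freedom | $q^{(4\sqrt2/3)\,n^{3/2}}$ |

In the first case, accuracy $\delta$ is reached at order $n\sim\sqrt{\log(1/\delta)/\log(1/q)}$.

## 7. Conclusions

Under (S), matching damped power and logarithmic moments gives a recursive filter with the best error exponent available to any rational function of its order. The numerator supplied by the logarithmic moments is responsible for this, since the form $\theta/Q$ has an exponent of strictly smaller order.

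The rates hold in probability at each time, with bounds uniform in time. They are not claimed for the expected error. Systems with $|f|\ge1$, system noises with several distinct upper poles, and inexact moments are not covered by Theorem 2.3.

## Appendix A. Proof of Theorem 2.2

Only (H) is assumed here, and $n\ge r$. Let $u_t,\tilde u_t,\hat u_t$ be $\rho_t,\tilde\rho_t,\hat\rho_t$ divided by $\theta$. Put $\tilde Z_t=\langle g_t\hat u_t\rangle$ and $Y=Y_t=2+\bar y_t+\bar y_{t-1}+\bar y_{t-2}$, with $\bar y$ as in Section 4. From $\chi(a+b)\ge\chi(a)\chi(b)/2$ we obtain
$$c\chi^r(x)\le\frac{\rho_\eta(x'-fx)}{\theta(x')}\le\frac C{\chi^r(x)},\qquad Y^{-C}\chi^b\le g_t\le Y^C\chi^r.\tag{A.1}$$
Also $\int\rho_\eta(x'-fx)\chi^r(x')\,dx'\le C\chi^r(x)$, because one of $|x'|$ and $|x'-fx|$ is at least $q|x|/2$.

**Lemma A.1.** *The quantities $u_t,\tilde u_t,u_{t+1},\tilde u_{t+1},Z_t,\tilde Z_t$ all lie between $Y^{-C}$ and $Y^C$.*

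*Proof.* Let $w_t=\langle\chi^rg_t\hat u_t\rangle/\tilde Z_t$ and $w_{-1}=1$. The bounds above give $\tilde u_t\ge cw_{t-1}$ and $\langle\chi^r\tilde u_t\rangle\le Cw_{t-1}$.

The power moment inequality in (1), with $Q=\chi^r$, gives $\tilde Z_t\le Y^Cw_{t-1}$. The logarithmic moment inequality, with $P=1$, and Jensen's inequality give
$$\tilde Z_t\ge\langle\chi^rg_t\hat u_t\rangle\ge\exp\big\langle\log(\chi^rg_t\tilde u_t)\big\rangle\ge Y^{-C}w_{t-1}.$$
Only $y_t$ enters these factors $Y^{\pm C}$. Hence $w_t\ge(2+|y_t|)^{-C}$, whatever the earlier errors were. The lower bounds follow.

By (A.1) and $\langle\hat u_t\rangle\le1$, we have $\tilde Z_t\le C$ and $\tilde u_{t+1}\le Y^C/\tilde Z_t$. This gives the upper bounds. The exact filter is the same computation with $\hat u_t=\tilde u_t$. ∎

Define
$$e_t=\frac{\sup(\tilde u_t/u_t)}{\inf(\tilde u_t/u_t)}-1,\qquad\delta_t=\|\hat u_t-\tilde u_t\|_1.$$
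Then $\|\hat\rho_t-\rho_t\|_{L^1}\le e_t+\delta_t$, and $e_t,e_{t+1}\le Y^C$.

*Step 1: propagation.* We use the backward kernel and a projective distance, as in [13,14]. The probability kernel
$$\Pi(x',dx)=\frac{\rho_\eta(x'-fx)\,g_t(x)\rho_t(x)}{Z_t\,\rho_{t+1}(x')}\,dx$$
dominates a measure of mass $Y^{-C}$ that does not depend on $x'$. It is also at most $Y^C\rho_t(x)\,dx$.

The ratio $\tilde u_{t+1}/u_{t+1}$ is proportional to
$$\Pi(\tilde u_t/u_t)+\Pi\big((\hat u_t-\tilde u_t)/u_t\big).$$
In the first term, $\Pi$ contracts the oscillation by the factor $1-Y^{-C}$ and does not lower the infimum, which is at least $Y^{-C}$. The second term is bounded by $Y^C\delta_t$. If this bound is at most half that infimum, we get
$$e_{t+1}\le(1-Y^{-C})e_t+Y^C\delta_t.\tag{A.2}$$
Otherwise $\delta_t\ge Y^{-C}$, and (A.2) follows from $e_{t+1}\le Y^C$.

*Step 2: the inherited error is nearly a polynomial of fixed degree.* The kernel $k(x',x)=\rho_\eta(x'-fx)\chi^r(x)/\theta(x')$ is bounded. The map $x\mapsto k(\cdot,x)$ is continuous into $L^2(\chi\,dx')$ and tends to zero at infinity, so its range is precompact.

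Let $\mathcal F_m$ be the Fejér mean in the variable $\phi$. It is positive, preserves constants, and maps into $\mathcal T_m$. By precompactness,
$$\alpha_m:=m^{-1}+\sup_x\|k(\cdot,x)-\mathcal F_mk(\cdot,x)\|_2\longrightarrow0.$$

Put $v=\tilde u_{t+1}-u_{t+1}$. Then
$$v=\int k(\cdot,x)\,\frac{g_t}{\chi^r}\Big(\frac{\hat u_t}{\tilde Z_t}-\frac{u_t}{Z_t}\Big)\theta\,dx,$$
and $\tilde u_{t+1}$ has the same representation without the term $u_t/Z_t$. Therefore
$$\sup|v|\le Y^C(e_t+\delta_t),\qquad\|v-\mathcal F_mv\|_2\le Y^C\alpha_m(e_t+\delta_t),\qquad\|\tilde u_{t+1}-\mathcal F_m\tilde u_{t+1}\|_2\le Y^C\alpha_m.$$

Let $P/Q$ attain $d=d_{t+1}(n-m)$. If $d+\sup|v|\le\inf u_{t+1}$, then $P+Q\mathcal F_mv$ is a nonnegative element of $\mathcal T_n$. Using it with $Q$ in (2) gives
$$\delta_{t+1}\le A_{t+1}Y^C\big(d+\alpha_m(e_t+\delta_t)\big).\tag{A.3}$$
Otherwise $d+\sup|v|\ge Y^{-C}$. In that case we use the pair $(\mathcal F_m\tilde u_{t+1},1)$ in (2). This gives $\delta_{t+1}\le Y^C\alpha_m(d+\sup|v|)$, so (A.3) holds again.

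*Step 3: summation.* Take $m\ge r$ with $\alpha_m\le1$, and set $X_t=e_t+\delta_t/\sqrt{\alpha_m}$. By (A.2) and (A.3),
$$X_{t+1}\le a_tX_t+b_t\,d_{t+1}(n-m),$$
where
$$a_t=1-Y_t^{-C}+\sqrt{\alpha_m}\,A_{t+1}Y_t^C,\qquad b_t=A_{t+1}Y_t^C/\sqrt{\alpha_m}.$$
At the start, $e_0=0$. Step 2 with $v=0$, together with $\delta_0\le2$, gives $X_0\le b_{-1}d_0(n-m)$.

The sequences $a_t$ and $b_t$ are stationary and ergodic, with integrable logarithms. By dominated convergence,
$$\mathbb E\log a_0\longrightarrow\mathbb E\log(1-Y_0^{-C})<0\qquad(m\to\infty).$$
Fix $m$ with $\mathbb E\log a_0=-2c<0$. By the ergodic theorem,
$$\Gamma_t=\sup_{j\ge0}\,e^{cj}a_{t-1}\cdots a_{t-j}\,b_{t-j-1}$$
is almost surely finite. Iterating the recursion for $X_t$ proves the theorem. ∎

## Appendix B. Proof of Lemma 4.1

*Step 1: a bound far from the poles.* Put $R_\tau=(n+t-\tau)^{C_2}$ with $C_2$ large. By (4), all poles of $\rho_\tau$ and $g_\tau$ lie in $|z|\le R_\tau/4$. We claim that $|\rho_\tau|\le1$ on $|z|\ge R_\tau$ for $0\le\tau\le t$.

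This is clear for $\tau=0$. Suppose it holds for $\tau$, and let $h=g_\tau\rho_\tau/Z_\tau$. On $|z|=R_\tau$ we have $|h|\le CR_\tau^{-2}/Z_\tau\le R_\tau^{-1}$, by Lemma A.1. On the real line, $h$ is a probability density.

Cauchy's formula on the upper half-disc then gives $|[h]_+|\le C/R_\tau$ for $|z|\ge\frac12(1+q^{-1})R_\tau$. For large $n$, the map $T^{-1}$ sends $|z|\ge R_{\tau+1}-1$ into this region. Now (3) and Cauchy's estimates prove the claim for $\tau+1$.

Let $\Omega(\varrho)=\{|z-i|\le\varrho,\ \operatorname{Im}z\ge0\}$. By the claim, there is $R_*=n^C$ such that, for $t-4K\le\tau\le t$, the set $\Omega(R_*)$ contains the upper poles of $\rho_\tau$ and
$$|\ell_\tau(\varphi)|\le n^C\sup_{\Omega(R_*)}|\varphi|.\tag{B.1}$$

*Step 2: going back $k$ steps.* Take $R=e^6R_*$, and put
$$\varrho_j=R_*\big(q(1+1/n)^2\big)^{k-j},\qquad0\le j\le k.$$
Since $k\le3n$, we have $\Omega(\varrho_0)\subset\mathbb D_k$. The poles of age greater than $k$ lie in $T^k\Omega(R_*)\subset\mathbb D_k$. Define
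$$\varphi_0=\varphi,\qquad\varphi_j=Z_{\tau-j}^{-1}\,g_{\tau-j}\cdot(\mathcal D^\top\varphi_{j-1})\circ T,$$
where $\mathcal D^\top$ is the transpose of $\mathcal D$. Transposing (3) gives $\ell_\tau^{>k}(\varphi)=\ell_{\tau-k}(\varphi_k)$.

Each application of $\mathcal D^\top$ lowers an order of vanishing by at most $r-1$. A zero of order $\mu+j(r-1)$ at a pole of age $j$ therefore cancels the corresponding pole of $g_{\tau-j}$. Hence $\varphi_j$ is analytic on $\Omega((1+1/n)\varrho_j)$. On this set, Cauchy's estimates give
$$|(\mathcal D^\top\varphi_{j-1})\circ T|\le C(nq^{-k})^{r-1}\sup_{\Omega(\varrho_{j-1})}|\varphi_{j-1}|.$$

The poles of $g_{\tau-j}$ are bounded in number and lie at distance at least $n^{-10}$ from $i$. So some circle about $i$ with radius in $[\varrho_j,(1+1/n)\varrho_j]$ stays at distance $n^{-C}$ from them. On that circle and on the real line, $|g_{\tau-j}|\le n^C$. The maximum principle yields
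$$\sup_{\Omega(\varrho_j)}|\varphi_j|\le n^Cq^{-k(r-1)}\sup_{\Omega(\varrho_{j-1})}|\varphi_{j-1}|.$$
Since $k=O(n)$ and $(r-1)k^2=O(n)$, the product of these $k$ factors is at most $n^{Cn}$. Together with (B.1), this proves the lemma. ∎

## Appendix C. Proof of Lemma 4.2

*Step 1: creation of the pole.* Let $z=T^ka$, where $a$ is a pole of $g_\tau$ and $\tau=t-k$. Take $B=B_{K,\tau}$.

By Lemma A.1 and (7), we have $|G_\tau(0)|\gtrsim1$, and $|G_\tau|\lesssim1$ on $[-1,1]$. On the disc $|x-a|\le n^{-10}/2$, the Remez inequality and (14) therefore give $1\lesssim|G_\tau|\lesssim1$. The same bounds hold there for $|BB^*|$. Since $S_K\ge cn^{3/2}$, (7) shows that they hold for $|\rho_\tau|$ as well.

We use the following consequence of the Borel–Carathéodory inequality. Suppose that $h$ is analytic on a disc of radius $n^{-10}/2$ and satisfies $1\lesssim|h|\lesssim1$ there. Then its Taylor coefficients at the centre satisfy
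$$\sum_{j\ge1}|h_j/h_0|\,n^{-15j}=O(n^{-3}).\tag{C.1}$$
Indeed, $\log(h/h_0)=O(n^{-4}\log n)$ on the concentric disc of radius $2n^{-15}$.

For a principal part $\sum_{j=1}^{\mu}c_j(x-z)^{-j}$ and a radius $\varrho$, put
$$\lambda=\sum_{j=1}^\mu|c_j/c_\mu|\,\varrho^{\mu-j}.$$
Apply (C.1) to $(x-a)^\mu g_\tau\rho_\tau$. The principal part of $g_\tau\rho_\tau$ at $a$ then has $1\lesssim|c_\mu|\lesssim1$, and $\lambda=1+O(n^{-3})$ at radius $n^{-15}$.

*Step 2: evolution.* By (3), each later step is made of three operations.

- Composition with $T^{-1}$ leaves $\lambda$ unchanged if $\varrho$ is replaced by $q\varrho$. It multiplies the leading coefficient by $q^\mu$.
- The top derivative in $\mathcal D$ multiplies $c_j$ by a constant times $j(j+1)\cdots(j+r-2)$. This product is nondecreasing in $j$, so $\lambda$ does not increase. The lower derivatives multiply $\lambda$ by at most $1+C\varrho$. The leading coefficient changes by a factor between $n^{-C}$ and $n^C$.
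- Multiplication by a later normalized likelihood multiplies $\lambda$ by at most $1+O(n^{-3})$, by (C.1) and the definition of $\mathcal G_t$. The leading coefficient again changes by a factor between $n^{-C}$ and $n^C$.

There are $k=O(n)$ steps, and the successive orders $\mu$ sum to $O(n)$. At time $t$, the leading coefficient therefore satisfies $1\lesssim|c_{\mu_z}|\lesssim1$, and $\lambda\le3/2$ at radius $q^kn^{-15}$. Thus
$$\tfrac12|c_{\mu_z}|\le|H_z|\le\tfrac32|c_{\mu_z}|\quad\text{on }\Delta_z .\qquad∎$$
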